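\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}

\newcommand{\ep}{\textsf{E}}
\newcommand{\var}{\textsf{var}}
\newcommand{\cov}{\textsf{cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Gaussian Limits for Kernel-Based Change-Point Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fast kernel change-point tests of Song and Chen rest on a limit theorem: under the permutation null distribution, four scan processes have Gaussian finite dimensional limits. We give a short, self-contained proof of this theorem under its original conditions. One second-moment identity compares a within-group kernel sum directly with a sum of independent variables, and Lyapunov's theorem then gives all four limits together. The proof needs no limit theorem for permutation statistics or $U$-statistics, and no formula for the variances of the scan processes. It also shows that the processes converge jointly and that all the limits come from one Brownian bridge.
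\end{abstract}

\begin{IEEEkeywords}
Kernel methods; Change-point detection; Permutation null distribution; Coupling; Brownian bridge.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{K}{ERNELS} make it possible to search for a change in a sequence of high-dimensional observations without a parametric model. Given independent observations $y_1,\ldots,y_n$, one tests whether they share a common distribution. The alternative is that the distribution changes after an unknown time (a single change-point) or on an unknown stretch of the sequence (a changed interval).

Building on their two-sample test \cite{SC2}, Song and Chen \cite{SC} scan the sequence with two standardized combinations of within-group kernel sums, $Z_D$ and $Z_{W,r}$. Their main theorem \cite[Theorem~1]{SC} gives Gaussian limits for both, for each type of scan. It underlies their analytic $p$-values, and it has since been applied to dynamic networks \cite{SunChen}.

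\subsection{Existing approaches and what they require}

A within-group kernel sum is a double-indexed permutation statistic. It presents two difficulties: the group labels are dependent, and the sum is quadratic in them. General normal limit theorems for such statistics were obtained in \cite{Daniels,Pham,Zhao,ZhuChen}. To use one of them, its hypotheses must be checked for linear combinations over several splits, and the main work stays inside the quoted theorem.

Two more direct approaches treat the difficulties one after the other. Barbour and Eagleson \cite{BE} split the statistic into a linear part and a degenerate part. One bounds the permutation variance of the second, and then needs a combinatorial central limit theorem \cite{Hoeffding51,Hajek} for the first. In the opposite order, Jogdeo \cite{Jogdeo} replaces the ranks in a double sum by independent uniform variables, as H\'ajek \cite{Hajek} had done for single sums. What remains is a weighted $U$-statistic, whose asymptotic normality was proved by Shapiro and Hubert \cite{SH}. This second approach is the closest to ours.

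\subsection{Our contribution}

We remove both difficulties in one step, with no intermediate statistic. The difference between the kernel sum and a sum of independent variables is written as a weighted sum over one bounded exchangeable array. Its second moment involves only three unknown numbers, and none of them has to be computed. Two tend to zero by bounded convergence, and the third is multiplied by a quantity that tends to zero by assumption. Since the approximation holds in $L^2$, it also supplies the variances needed for standardization.

The ingredients are classical. Generating the permutation from uniform variables is H\'ajek's device \cite{Hajek}. The form of the linear term, and the grouping of pairs by their overlap, go back to Hoeffding \cite{Hoeffding48}. What we add is the mixed array (\ref{eq:X}), which merges the two approximations, and the resulting proof of the theorem of \cite{SC}. The original proof is in a supplement to \cite{SC} that we have not seen, so our comparison is with the approaches above. No result from any of these papers is used.

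Section~\ref{sec:stat} defines the statistics. Section~\ref{sec:theory} states the theorem and the one lemma behind it, and Section~\ref{sec:conclusion} discusses their scope. Complete proofs are in Appendices~\ref{app:lemma} and~\ref{app:theorem}.

\section{Scan statistics}\label{sec:stat}

The kernel values $k_{ij}=k(y_i,y_j)$ are held fixed. They may form any real symmetric matrix and may depend on $n$ in any way, for instance through the bandwidth or the dimension. Under the permutation null distribution, $y_i$ is placed at position $\pi(i)$, where $\pi$ is a uniform random permutation of $\{1,\ldots,n\}$. We write $I_A$ for the indicator of $A$, $[x]$ for the integer part of $x$, and $\|Y\|=(\ep Y^2)^{1/2}$.

\subsection{Statistics for a general window}

Call $J\subset(0,1]$ a \emph{window} if it is a finite union of intervals $(u,v]$ and its length satisfies $0<|J|<1$. Windows do not depend on $n$. The complement $J^c=(0,1]\setminus J$ is again a window. Let $m$ be the number of integers $t$ with $t/n\in J$, so that $m/n\to|J|$. Define
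\begin{align}
K(J)&=\sum_{i\ne j}k_{ij}\,I_{\pi(i)/n\in J}\,I_{\pi(j)/n\in J},\notag\\
D(J)&=K(J)-K(J^c),\label{eq:D}\\
W_r(J)&=r\,\frac{n-m}{n}K(J)+\frac{m}{n}K(J^c),\label{eq:W}
\end{align}
where $r$ is a real constant. Subtracting the mean and dividing by the standard deviation turns $D(J)$ and $W_r(J)$ into $Z_D(J)$ and $Z_{W,r}(J)$.

\subsection{The two alternatives}

The window $J=(0,u]$ selects the first $[nu]$ positions. It gives the single change-point statistics $Z_D([nu])$ and $Z_{W,r}([nu])$ of \cite{SC}. In the notation used there, with $t=[nu]$, we have $K(J)=t(t-1)\alpha(t)$ and $K(J^c)=(n-t)(n-t-1)\beta(t)$.

The window $J=(u,v]$ selects the positions $[nu]+1,\ldots,[nv]$. It gives the changed-interval statistics $Z_D([nu],[nv])$ and $Z_{W,r}([nu],[nv])$. If the observations outside the interval are taken as the first group, one uses $J^c$ instead, so both conventions are covered.

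\section{Asymptotic distributions}\label{sec:theory}

\subsection{Limits of the basic processes}

Let $\bar k$ be the average of the $k_{ij}$ over $i\ne j$, and put
\[
\tilde k_{ij}=(k_{ij}-\bar k)I_{i\ne j},\quad
\tilde k_{i\cdot}=\sum_j\tilde k_{ij},\quad
\sigma^2=\sum_i\tilde k_{i\cdot}^2 .
\]
The two conditions of \cite{SC}, which presuppose $\sigma>0$ for large $n$, are the following.

\begin{condition}\label{c1}
$\sigma^{-s}\sum_i|\tilde k_{i\cdot}|^s\to0$ for every integer $s\ge3$.
\end{condition}

\begin{condition}\label{c2}
$\sigma^{-2}\sum_{i,j}\tilde k_{ij}^2\to0$.
\end{condition}

Let $B$ be a standard Brownian bridge, and let $B(J)$ be the sum of its increments over the disjoint intervals that make up $J$. These variables are centered and jointly Gaussian, with
\begin{equation}\label{eq:bridge}
\cov\big(B(J),B(J')\big)=|J\cap J'|-|J||J'|.
\end{equation}
Set $Z^*(J)=B(J)/\sqrt{|J|(1-|J|)}$.

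\begin{theorem}\label{thm}
Suppose that Conditions~\ref{c1} and~\ref{c2} hold. As $n\to\infty$,
\[
Z_D(J)\xrightarrow{d}Z^*(J),\quad
Z_{W,r}(J)\xrightarrow{d}\sgn(r-1)Z^*(J),
\]
jointly over any finite collection of windows $J$ and constants $r\ne1$. In particular, each of the following has a Gaussian process or field as its limit in finite dimensional distributions:
\begin{enumerate}
\item $\{Z_D([nu]):0<u<1\}$;
\item $\{Z_D([nu],[nv]):0<u<v<1\}$;
\item $\{Z_{W,r}([nu]):0<u<1\}$, for $r\ne1$;
\item $\{Z_{W,r}([nu],[nv]):0<u<v<1\}$, for $r\ne1$.
\end{enumerate}
\end{theorem}

Statements 1)--4) make up Theorem~1 of \cite{SC}. The proof, in Appendix~\ref{app:theorem}, uses Condition~\ref{c1} only for $s=3$.

\begin{remark}
By (\ref{eq:bridge}), the limits in 1) and 3) have the same covariance function,
\begin{equation}\label{eq:rho}
\frac{u(1-v)}{\sqrt{u(1-u)v(1-v)}},\qquad u\le v.
\end{equation}
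The covariance given for 3) in \cite[Theorem~2]{SC} retains two kernel sums $R_1$ and $R_2$. Computed from the centered kernel, they are $R_1=\sum_{i,j}\tilde k_{ij}^2$ and $R_2=\sigma^2-R_1$. Condition~\ref{c2} then says that $R_1/R_2\to0$, and that expression tends to (\ref{eq:rho}).
\end{remark}

\subsection{Approximation by an independent sum}

Put $a_{ij}=\tilde k_{ij}/\sigma$ and $a_i=\sum_ja_{ij}$. The matrix $(a_{ij})$ is symmetric with zero diagonal, and
\begin{equation}\label{eq:norm}
\sum_ia_i=0,\qquad\sum_ia_i^2=1.
\end{equation}
Condition~\ref{c1} gives $\sum_i|a_i|^3\to0$, and Condition~\ref{c2} reads $\sum_{i,j}a_{ij}^2\to0$.

Let $U_1,U_2,\ldots$ be independent and uniform on $(0,1)$. The ranks of $U_1,\ldots,U_n$ form a uniform random permutation, so from now on we take
\begin{equation}\label{eq:rank}
\pi(i)=\sum_{j=1}^nI_{U_j\le U_i}.
\end{equation}
For a window $J$ of length $p$, let $\xi_i=I_{\pi(i)/n\in J}$ be the group label of $y_i$, and let $\eta_i=I_{U_i\in J}$. The $\eta_i$ are independent with mean $p$. Define
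\[
A(J)=\sum_{i,j}a_{ij}\xi_i\xi_j,\qquad
G(J)=\sum_ia_i(\eta_i-p).
\]
Exactly $m$ of the $\xi_i$ equal one, so
\begin{equation}\label{eq:KA}
K(J)=\sigma A(J)+m(m-1)\bar k.
\end{equation}
The sum $G(J)$ has mean zero and satisfies
\begin{equation}\label{eq:G}
\|G(J)\|^2=p(1-p),\qquad G(J^c)=-G(J).
\end{equation}

\begin{lemma}\label{lem}
Under Condition~\ref{c2}, for every window $J$ of length $p$,
\[
\|A(J)-2p\,G(J)\|\to0.
\]
\end{lemma}

This is proved in Appendix~\ref{app:lemma}. Applied to $J$ and $J^c$, the lemma shows that, after centering and scaling, both $D(J)$ and $W_r(J)$ are asymptotically multiples of the same independent sum $G(J)$.

\section{Discussion and conclusion}\label{sec:conclusion}

Each hypothesis of Theorem~\ref{thm} has one role in the proof. Condition~\ref{c2} makes the kernel sums asymptotically linear. Condition~\ref{c1} is Lyapunov's condition for the linear term. The restriction $r\ne1$ keeps the linear terms of the two groups from cancelling.

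The proof also gives $\|Z_{W,r}(J)-\sgn(r-1)Z_D(J)\|\to0$ for fixed $r\ne1$. At a fixed window and under these conditions, the two statistics therefore agree up to sign in the null limit. They may still differ considerably at finite $n$ when $r$ is near one, and this says nothing about their power. Like the theorem in \cite{SC}, our result concerns finite dimensional distributions. We make no claim about tightness or about the accuracy of the tail approximations for the scan maxima.

\appendices

\section{Proof of Lemma~\ref{lem}}\label{app:lemma}

Let $n\ge4$. For $i\ne j$, put
\begin{equation}\label{eq:X}
X_{ij}=\xi_i\xi_j-p\eta_i-p\eta_j+p^2 .
\end{equation}
Then $X_{ij}=X_{ji}$ and $|X_{ij}|\le2$. Since $\sum_ia_i=0$,
\[
A(J)-2p\,G(J)=\sum_{i\ne j}a_{ij}X_{ij}.
\]

Permuting $U_1,\ldots,U_n$ permutes the pairs $(\xi_i,\eta_i)$, so these pairs are exchangeable. Hence $\ep(X_{ij}X_{gh})$ depends on the indices only through the size of $\{i,j\}\cap\{g,h\}$, which is
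\[
q=I_{i=g}+I_{i=h}+I_{j=g}+I_{j=h}\in\{0,1,2\}.
\]
Call this expectation $c_q$. For each of the three values of $q$,
\[
c_q=c_0+(c_1-c_0)\,q+(c_2-2c_1+c_0)\,I_{q=2}.
\]
Summed against $a_{ij}a_{gh}$, the terms $1$, $q$ and $I_{q=2}$ give $(\sum_ia_i)^2=0$, $4\sum_ia_i^2=4$ and $2\sum_{i,j}a_{ij}^2$, respectively. Thus
\begin{multline}\label{eq:key}
\|A(J)-2p\,G(J)\|^2\\
=4(c_1-c_0)+2(c_2-2c_1+c_0)\sum_{i,j}a_{ij}^2 .
\end{multline}
The last term tends to zero by Condition~\ref{c2}, because $|c_q|\le4$.

Fix $i$. The strong law of large numbers, applied to (\ref{eq:rank}) given $U_i$, shows that $\pi(i)/n\to U_i$ almost surely. With probability one $U_i$ is not a boundary point of $J$, so $\xi_i\to\eta_i$. Hence, for fixed $i\ne j$,
\[
X_{ij}\to(\eta_i-p)(\eta_j-p)\quad\text{almost surely}.
\]
In the limits of $X_{12}X_{34}$ and $X_{12}X_{13}$, the factor $\eta_2-p$ occurs exactly once. It has mean zero and is independent of the other factors. By bounded convergence,
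\[
c_0=\ep(X_{12}X_{34})\to0,\qquad c_1=\ep(X_{12}X_{13})\to0.
\]
So (\ref{eq:key}) tends to zero. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm}}\label{app:theorem}

\emph{Reduction to $G(J)$.}
Fix a window $J$ of length $p$. Both (\ref{eq:D}) and (\ref{eq:W}) have the form $T=\lambda_nK(J)+\mu_nK(J^c)$, with nonrandom $\lambda_n\to\lambda$ and $\mu_n\to\mu$. By (\ref{eq:KA}), $T$ has the same standardization as $S=\lambda_nA(J)+\mu_nA(J^c)$. Lemma~\ref{lem} for $J$ and $J^c$, together with (\ref{eq:G}), gives
\[
\|S-\theta\,G(J)\|\to0,\qquad\theta=2\{\lambda p-\mu(1-p)\}.
\]
In particular, $\ep S\to0$ and $\var(S)\to\theta^2p(1-p)$. If $\theta\ne0$, then $\var(T)>0$ for large $n$, and
\begin{equation}\label{eq:std}
\left\|\frac{T-\ep T}{\sqrt{\var(T)}}-\sgn(\theta)\frac{G(J)}{\sqrt{p(1-p)}}\right\|\to0.
\end{equation}
For $D(J)$ we have $(\lambda,\mu)=(1,-1)$ and $\theta=2$. For $W_r(J)$ we have $(\lambda,\mu)=(r(1-p),p)$ and $\theta=2(r-1)p(1-p)$, which is nonzero when $r\ne1$.

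\emph{The limit of $G(J)$.}
We use Lyapunov's theorem \cite[Section~27]{Billingsley}: if $Y_{n1},\ldots,Y_{nn}$ are independent and centered, $\sum_i\ep Y_{ni}^2=\omega^2$ for all $n$, and $\sum_i\ep|Y_{ni}|^3\to0$, then $\sum_iY_{ni}\xrightarrow{d}N(0,\omega^2)$. The case $\omega=0$ is trivial.

Given windows $J_1,\ldots,J_L$ and real numbers $b_1,\ldots,b_L$, let $f(x)=\sum_lb_l(I_{x\in J_l}-|J_l|)$. Then
\[
\sum_lb_lG(J_l)=\sum_ia_if(U_i).
\]
The summands on the right are independent and centered. By (\ref{eq:norm}) and (\ref{eq:bridge}), their variances add up to
\[
\int_0^1f(x)^2\,dx=\var\Big(\sum_lb_lB(J_l)\Big).
\]
Their third absolute moments add up to at most $\sup|f|^3\sum_i|a_i|^3$, which tends to zero by Condition~\ref{c1}. Hence $\sum_lb_lG(J_l)\xrightarrow{d}\sum_lb_lB(J_l)$. By the Cram\'er--Wold device,
\[
\big(G(J_1),\ldots,G(J_L)\big)\xrightarrow{d}\big(B(J_1),\ldots,B(J_L)\big).
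\]
Together with (\ref{eq:std}) and Slutsky's lemma, this proves the joint convergence. Statements 1)--4) follow by taking windows of the forms $(0,u]$ and $(u,v]$. \hfill$\blacksquare$

\begin{remark}
The papers \cite{SC2,SunChen} use a different weighting, $r(t/n)\alpha(t)+(1-t/n)\beta(t)$. After multiplication by $n^2$, it has the form $T$ with $(\lambda,\mu)=(r/p,1/(1-p))$, so that $\theta=2(r-1)$. Theorem~\ref{thm} therefore holds for this version as well.
\end{remark}

\end{document}
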